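\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathfrak R}
\newcommand{\BB}{\mathfrak B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Optimizer's Curse Determines the Minimax Regret in Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
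\maketitle

\begin{abstract}
The optimal value of a sample average approximation (SAA) overestimates the true optimal value on average. We prove that this bias, known as the optimizer's curse, determines the statistical difficulty of every stochastic program with finitely many scenarios. With $n$ observations and $N$ scenarios, the minimax regret over all policies is at least a universal constant times the worst-case bias, and at most a fixed power of $\log(Nn)$ times that bias. The result holds at every sample size, has no additive remainder, and does not depend on the dimension, curvature or payoff range of the program. It applies even when the SAA decision itself is useless. Two consequences are that the classical asymptotic efficiency constant, maximized over instances, bounds the minimax regret up to logarithms with no burn-in, and that minimax learning curves cannot drop abruptly. Some dependence on $N$ is necessary: there are stochastic linear programs whose bias decays at a nearly root-$n$ rate, uniformly in their size, although a good decision requires arbitrarily many observations.

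\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62C20, 90C15; secondary 62B10, 60E15.
\end{abstract}

\section{Introduction}

Sample average approximation (SAA) returns a decision and an estimate of the optimal value. The estimate is optimistic on average \citep{MMW99,SW06}. The decision can be poor at sample sizes where other policies are already nearly optimal \citep{SSSS10,Feldman16}. An analysis of the SAA decision therefore does not tell us how hard a given program is. We ask whether some simple quantity does.

For linear objectives, \citet{YY26} express minimax regret through the support function $f_*$ of the feasible set. In their Gaussian model the global benchmark is a Gaussian width, and the local benchmark at a smooth instance is $\operatorname{tr}(\Sigma\nabla^2f_*)/(2n)$. They name growing dimension and nonlinear objectives as open directions. Our starting point is that both benchmarks can be read as a bias. With $\bar x$ the sample mean, the first is exactly the supremum over $\mu$ of $\E f_*(\bar x)-f_*(\mu)$, and the second is the leading term of the same expression.

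We show that this is a general law. Consider the program
\begin{equation}\label{eq:program}
\max_{v\in\mathcal V}\ \E_{x\sim Q}\,u(v,x),
\end{equation}
where $\mathcal V$ and the bounded payoff $u$ are arbitrary and $Q$ is an unknown distribution on $N$ scenarios. Let $\RR_n$ be the minimax regret from $n$ observations, and let $\BB_n$ be the largest bias of the SAA value over all $Q$. Then
\[
c\,\BB_n\ \le\ \RR_n\ \le\ C\log^{16}(Nn)\,\BB_n ,
\]
with universal constants $c$ and $C$.

The upper bound is the difficult half. In a Gaussian model, convexity bounds the regret of SAA by the bias at twice the noise level. For the empirical distribution $\widehat Q_n$, doubling the noise produces $2\widehat Q_n-Q$. This is a signed measure, and the bias says nothing about the value function there. The obstruction is real: SAA can have constant regret while $\BB_n$ is arbitrarily small. The theorem says that some other policy then succeeds.

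\subsection{Main contributions}

\paragraph{A characterization of minimax regret.}
Theorem~\ref{thm:main} proves the two bounds above. The quantity $\BB_n$ involves no optimization over policies, priors or coverings. It is the uniform distance between the value function and its Bernstein polynomial of degree $n$, and at a given $Q$ the bias can be simulated with an ordinary solver.

\paragraph{Finite-sample consequences.}
For a smooth value function, the largest local efficiency constant bounds $n\RR_n$, up to logarithms, for every $n$ (Corollary~\ref{cor:smooth}). For every program, multiplying the sample size by $k$ reduces the minimax regret by at most a factor $k$, again up to logarithms (Corollary~\ref{cor:curve}).

\paragraph{A separation of values from decisions.}
Theorem~\ref{thm:separation} gives programs with $\BB_n\le C\sqrt{\log(2n)/n}$ for all $n$ and $\RR_n\ge1/4$ on an arbitrarily long range of $n$. Thus $N$ cannot be deleted from the upper bound.

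\subsection{Relation to existing literature}

\paragraph{The bias of SAA.}
The sign and monotonicity of the bias underlie standard certificates of solution quality \citep{MMW99}. \citet{GJN17} observe that SAA can bound the optimal value much more accurately than it solves the problem. In online learning, \citet{AABR09} write the minimax regret as a Jensen gap, which for an i.i.d.\ adversary equals $n$ times the bias. Their comparator is the best decision in hindsight on the sample. Ours is the population optimum, for which the corresponding Jensen-gap identity is the one used by \citet{YY26}.

\paragraph{General characterizations of learning.}
\citet{SSSS10} characterize learnability by the existence of a stable approximate empirical minimizer. They also show that learnability forces the empirical optimal value to converge, with a polynomial loss in the rate. Our lower bound removes that loss. For square loss, \citet{LRS15} bound minimax regret from below by a difference of two offset Rademacher complexities. For convex model classes, \citet{CFHQRX24} characterize sample complexity up to polynomial factors, using a decision-estimation coefficient and a fractional covering number. The equivalences between refutation and learning of \citet{Vadhan17} and \citet{KL18} are close in spirit to our upper bound. They concern classification, allow predictors outside the given class, and lose polynomial factors. Here the decision must be feasible, and the loss is polylogarithmic at every accuracy.

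\paragraph{Tools.}
We use the information bottleneck functional \citep{TPB99} through its concave envelope \citep{WW75}, and an information bound on selection bias as in \citet{RZ16}. The usefulness of concentrated posteriors, and the fact that ordinary posteriors need not be concentrated, were stressed by \citet{Elder16a,Elder16b}. The domination of an adaptive sequence by an independent one resembles the coupling of \citet{HRS21}. Theorem~\ref{thm:comparison} is an analogue of the sub-Gaussian comparison theorem in convex order \citep{Liu25,vanHandel25}. Our difficulty is that every vector in the comparison must stay nonnegative.

\subsection{Organization}
Section~\ref{sec:main} states the characterization and its consequences. Section~\ref{sec:upper} presents the two results behind the upper bound. Section~\ref{sec:limits} gives the separations, and Section~\ref{sec:discussion} concludes. The proofs are in the Supplement.

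\section{Minimax Regret and the Optimizer's Curse}\label{sec:main}

\subsection{Problem setup}

Let $N\ge2$ and identify distributions on $\{1,\dots,N\}$ with points of the simplex $\Delta_N\subset\mathbb R^N$, whose vertices are $e_1,\dots,e_N$. Let $\Omega\subset\mathbb R^N$ be nonempty, compact and convex, and put
\[
f_*(z)=\max_{w\in\Omega}w^\top z,\qquad R_Q(w)=f_*(Q)-w^\top Q .
\]
Write $w_*(z)$ for a maximizer.

This linear formulation contains \eqref{eq:program}: take for $\Omega$ the closed convex hull of the vectors $(u(v,x))_{x\le N}$, $v\in\mathcal V$. Points of $\Omega$ are realized to any accuracy by randomized decisions. If $\mathcal V$ is convex and $u$ is concave in $v$, Jensen's inequality removes the randomization.

Given independent observations $x_1,\dots,x_n$ from $Q$, let $\widehat Q_n=n^{-1}\sum_ie_{x_i}$. Define
\[
\RR_n=\inf_{\widehat w}\sup_{Q\in\Delta_N}\E R_Q(\widehat w),\qquad
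b_n(Q)=\E f_*(\widehat Q_n)-f_*(Q),\qquad
\BB_n=\sup_{Q\in\Delta_N}b_n(Q).
\]
The infimum runs over all maps from the sample to $\Omega$. Auxiliary randomness does not help, because regret is affine in $w$.

Products, quotients, inequalities and scalar functions of vectors are taken coordinatewise. For $y\ge0$, let $|y|=\sum_xy_x$, and let $\Pi(y)$ be a vector of independent Poisson variables with means $y_x$. The letters $c$ and $C$ denote positive universal constants.

\subsection{The characterization}

\begin{theorem}[Minimax regret and the worst-case bias]\label{thm:main}
For every $N\ge2$, every nonempty compact convex $\Omega\subset\mathbb R^N$ and every $n\ge1$,
\[
c\,\BB_n\le\RR_n\le C\log^{16}(Nn)\,\BB_n .
\]
\end{theorem}

The lower bound reduces impossibility proofs to a calculation about SAA. If the SAA value is biased at one distribution, no policy has much smaller regret at all distributions. The upper bound says that, up to logarithms, every minimax lower bound can be obtained in this way.

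\begin{remark}[General scenario spaces]
Suppose a scenario space has a partition into $N$ cells on each of which every payoff varies by at most $\delta$. Replacing scenarios by cell representatives changes $\RR_n$ and $\BB_n$ by at most $2\delta$. Hence $\RR_n+\delta$ and $\BB_n+\delta$ satisfy the inequalities of the theorem.
\end{remark}

\subsection{Finite-sample consequences}

The bias has a regularity in $n$ that is not visible in the definition of $\RR_n$.

\begin{proposition}[Dependence on the sample size]\label{prop:scale}
The sequence $b_k(Q)$ is nonnegative and nonincreasing in $k$. For $1\le m\le n$ and $y\ge0$,
\begin{align}
\BB_m&\le14\,(n/m)\,\BB_n,\label{eq:scale}\\
\E f_*(\Pi(y))&\le f_*(y)+(14n+|y|)\,\BB_n.\label{eq:poisson}
\end{align}
\end{proposition}

\begin{corollary}[Efficiency bounds need no burn-in]\label{cor:smooth}
Suppose $f_*$ is $C^2$ near $\Delta_N$. Put $\Sigma_Q=\operatorname{diag}(Q)-QQ^\top$ and
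$\tau=\max_{Q\in\Delta_N}\frac12\operatorname{tr}(\Sigma_Q\nabla^2f_*(Q))$. Then, for every $n\ge1$,
\[
\RR_n\le C\log^{16}(Nn)\,\frac{\tau}{n}.
\]
\end{corollary}

The trace is the sharp local asymptotic constant of \citet[Theorem~3.2]{YY26}. The corollary needs no control of higher derivatives, condition numbers or the dimension.

\begin{corollary}[Learning curves do not drop abruptly]\label{cor:curve}
For every $\Omega$ and $1\le m\le n$,
\[
\RR_m\le C\log^{16}(Nm)\,(n/m)\,\RR_n .
\]
\end{corollary}

\section{From the Optimal Value to a Decision}\label{sec:upper}

\subsection{Flat priors}

Fix $n$ and set
\begin{equation}\label{eq:parameters}
\eps=(Nn)^{-2},\qquad L=\lceil\log_2(3/\eps)\rceil,\qquad\lambda=\frac{n}{9600L^4}.
\end{equation}
For positive vectors let $D(a\|b)=\sum_x\{a_x\log(a_x/b_x)-a_x+b_x\}$, the Kullback--Leibler divergence between the laws of $\Pi(a)$ and $\Pi(b)$. For a random vector $U$ put $\cD(U)=\E D(U\|\E U)$.

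Let $T$ take finitely many values in $[\eps,2]^N$, with law $\pi$ and mean $\nu$. For a discrete variable $G$ jointly distributed with $T$, write $\pi_G$ for the posterior law, $T_G=\E[T\mid G]$, and $I(T;G)$ for the mutual information. Define
\begin{equation}\label{eq:excess}
\cE_\mu(\pi)=\sup_G\{\mu\,\cD(T_G)-I(T;G)\},\qquad\mu>0 .
\end{equation}
This is nonnegative and nondecreasing in $\mu$. We call $\pi$ \emph{$\mu$-flat} if $\cE_\mu(\pi)=0$. Under a flat prior, moving the posterior mean by one unit of divergence costs at least $\mu$ units of information.

We call $T$ \emph{admissible} if also $|\nu|\le3/2$. The main example is $T=Q+\eps\one$, with $Q$ drawn from a finitely supported prior on $\Delta_N$. The Jensen gap of $T$, or of its law, is
\[
J(T)=\E f_*(T+\eps\one)-f_*(\nu+\eps\one).
\]

\subsection{Reduction and comparison}

The first result says that a summary of the data makes any prior almost flat.

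\begin{proposition}[Flattening a prior]\label{prop:flatten}
Let $T=Q+\eps\one$, where $Q$ has a finitely supported prior on $\Delta_N$. From a sample from $Q$ whose size is Poisson with mean $n/2$, one can compute a finitely valued randomized statistic $H$ such that
\[
\E\,\cE_{2\lambda}(\pi_H)\le8\lambda L\,2^{-5L}.
\]
\end{proposition}

The second result is the core of the paper.

\begin{theorem}[Comparison with the optimizer's curse]\label{thm:comparison}
Every admissible $T$ with a $\lambda$-flat law satisfies $J(T)\le CL^{16}\,\BB_n$.
\end{theorem}

Here is the idea of its proof. We gradually replace the unknown vector $T$ by posterior means, passing through states $s+aT$ in which $s$ and $a$ are known. The known part $s$ keeps the state away from the boundary of the orthant. It leaves room for a perturbation that moves mass \emph{towards} $T$ and is dominated by Poisson resampling, so that its gain is bounded by the bias. By convexity, the opposite move, which turns unknown mass into known mass, loses no more than this gain.

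Each move can at most double $s$, so some coordinates fall behind. A coordinate can double only $L$ times, however, which bounds its total delay. One round of such moves halves $\cD(T)$ and nearly preserves a weak form of flatness. After $O(L)$ rounds the vector is almost deterministic.

\section{Limits of the Correspondence}\label{sec:limits}

\subsection{The SAA decision need not attain the bound}

\begin{example}
Let $N$ be even, $n\le N/2$ and $0<\gamma<1/2$. Let $\Omega$ be the convex hull of $-\gamma\one$ and the negated indicator vectors $-\one_A$ with $|A|=N/2$. Then $-\gamma\le f_*\le0$ on $\Delta_N$, so $\BB_n\le\gamma$, and the constant policy $-\gamma\one$ has regret at most $\gamma$. Some set $A$ misses the sample, so every SAA solution is a mixture of vectors $-\one_A$. Under the uniform distribution its regret is $1/2-\gamma$.
\end{example}

\subsection{The number of scenarios cannot be removed}

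\begin{theorem}[Small bias without good decisions]\label{thm:separation}
For every $d\ge2$ there are a finite $N$ and a polytope $\Omega\subset[0,1]^N$ such that
\[
\BB_n\le C\sqrt{\frac{\log(2n)}{n}}\quad\text{for all }n\ge1,
\qquad
\RR_n\ge\frac14\quad\text{for all }n\le\frac d2 .
\]
\end{theorem}

The program asks for a clique of maximal probability in a graph with no induced four-cycle. The graphs come from \citet{JS03}. \citet{BCDMY22} brought them into learning theory, to show that the Natarajan dimension does not characterize multiclass learnability.

\section{Discussion}\label{sec:discussion}

The two outputs of SAA behave very differently. Its decision may be arbitrarily far from the best achievable. The bias of its value measures that best achievable regret, up to logarithms, for every program with finitely many scenarios.

The result has three limitations. The exponent $16$ is not optimized, and Theorem~\ref{thm:separation} does not identify the right dependence on $N$. The upper bound uses the bias at distributions other than the true one, so it is a worst-case statement. Finally, the policy comes from the minimax theorem. We do not know whether polynomially many calls to a deterministic solver suffice to attain the bound.

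\newpage
\begin{center}
{\Large Supplement to\\ \emph{The Optimizer's Curse Determines the Minimax Regret in Stochastic Optimization}}
\end{center}

\paragraph{Proof roadmap.}
Section~\ref{app:lower} proves Proposition~\ref{prop:scale} and the lower bound. Section~\ref{app:info} develops the information inequalities and proves Proposition~\ref{prop:flatten}. Section~\ref{app:comparison} proves Theorem~\ref{thm:comparison}. Section~\ref{app:upper} assembles the upper bound and the corollaries, and Section~\ref{app:separation} proves Theorem~\ref{thm:separation}.

\appendix

\section{Resampling and the Lower Bound}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:scale}}
\begin{proof}
Nonnegativity is Jensen's inequality. For i.i.d.\ $x_j\sim Q$, the function $a\mapsto\E f_*(\sum_{j\le m}a_je_{x_j})$ is convex and symmetric on $\Delta_m$. It is therefore smallest at equal weights:
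\begin{equation}\label{eq:weights}
\E f_*\Bigl(\sum_{j\le m}a_je_{x_j}\Bigr)\ge f_*(Q)+b_m(Q),\qquad a\in\Delta_m .
\end{equation}
Zero weights are allowed, so $b_k(Q)\ge b_m(Q)$ for $k\le m$.

For \eqref{eq:scale}, run the Wright--Fisher chain. The first generation consists of $n$ individuals with i.i.d.\ types from $Q$. Each of the $n$ individuals in a later generation copies the type of a uniformly chosen parent. If $Q^{(r)}$ is the type distribution of generation $r$, then
\[
\E f_*(Q^{(r)})-f_*(Q)\le r\BB_n .
\]
Let $K_r$ count the first-generation ancestors of generation $r$. The genealogy is independent of the initial types, so by \eqref{eq:weights} the left side is at least $b_m(Q)\Prob\{K_r\le m\}$.

Trace the lineages backwards. The expected number of distinct parents of $k\le n$ individuals is
\[
n\{1-(1-1/n)^k\}\le k-\binom k2n^{-1}+\binom k3n^{-2}\le k-\frac{(k-1)^2}{3n}.
\]
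Thus $u_r=\E K_r-1$ satisfies $u_1\le n$ and $u_{r+1}\le u_r-u_r^2/(3n)$, which gives $u_r\le3n/r$. For $r=\lceil6n/m\rceil\le7n/m$, Markov's inequality yields $\Prob\{K_r>m\}\le1/2$. This proves \eqref{eq:scale}.

It follows that $k\BB_k\le(14n+k)\BB_n$ for every $k\ge1$. Given $|\Pi(y)|=k\ge1$, the vector $\Pi(y)/k$ is the empirical distribution of $k$ draws from $y/|y|$. Positive homogeneity of $f_*$ now gives \eqref{eq:poisson}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
\begin{proof}
Fix $P\in\Delta_N$ and put $m=10^5n$. Let $z_1,\dots,z_m$ be i.i.d.\ from $P$. Independently, let $\xi_1,\dots,\xi_m$ be i.i.d.\ standard exponentials with sum $\xi_+$. Our prior is the Bayesian bootstrap \citep{Rubin81} of this hidden sample:
\[
Q=\sum_{j\le m}(\xi_j/\xi_+)\,e_{z_j}.
\]
For $a\in\mathbb R_+^m$ define
\[
\Psi(a)=\E f_*\Bigl(P+\sum_ja_j(e_{z_j}-P)\Bigr)-f_*(P).
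\]
This function is convex and vanishes at $0$. It is nondecreasing in each $a_j$, because by Jensen's inequality it is smallest at $a_j=0$. Put
\[
A=\E f_*(Q)-f_*(P)=\E\Psi(\xi/\xi_+)\ge b_m(P).
\]

Draw $k$ observations from $Q$, and also reveal the index $j$ behind each. The vector $t$ of index counts is uniform over the nonnegative integer vectors with sum $k$. The posterior mean of $Q$ is
\[
P+\sum_ja_j(t)(e_{z_j}-P),\qquad
a_j(t)=\frac{(1+t_j)\mathbb I\{t_j\ge1\}}{m+|t|}\le\frac{2t_j}{m}.
\]
Hence the Bayes regret with this extra information is $A-V(k)$, where $V(k)=\E\Psi(a(t))$. In particular $V$ is nondecreasing, and $\RR_n\ge A-V(n)$.

To bound $V(n)$, let $t'_j=\lfloor\xi_j/8\rfloor$ and $K=|t'|$. The $t'_j$ are i.i.d.\ geometric, so given $K=k$ the vector $t'$ has the law of $t$. Also $\E[\xi_+\mid t']\le8K+m$. On $\{K\le m/8\}$, Jensen's inequality gives
\[
\E[\xi_j/\xi_+\mid t']\ge\frac{8t'_j}{8K+m}\ge2a_j(t').
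\]
By convexity and monotonicity of $\Psi$,
\[
A\ge2\,\E[V(K)\mathbb I\{K\le m/8\}]\ge2V(n)\,\Prob\{n\le K\le m/8\}.
\]
The mean and variance of $K$ both lie between $33n$ and $34n$, so by Chebyshev's inequality the probability exceeds $3/4$. Thus $V(n)\le2A/3$ and $\RR_n\ge b_m(P)/3$. Taking the supremum over $P$ and using \eqref{eq:scale} gives $\BB_n\le14\cdot10^5\,\BB_m\le42\cdot10^5\,\RR_n$.
\end{proof}

\section{Information Inequalities and Flattening}\label{app:info}

In this section $T$ takes finitely many values in $[\eps,2]^N$ and has law $\pi$ and mean $\nu$. Log-ratios of numbers in $[\eps,2]$ are bounded by $L$, so $\cD(T)\le L|\nu|$. We use Fenchel's inequality
\begin{equation}\label{eq:fenchel}
g^\top b\le D(b\|\nu)+\nu^\top(e^g-\one),
\end{equation}
which is an equality at $g=\log(b/\nu)$.

\subsection{Decomposition into flat laws}

\begin{lemma}\label{lem:envelope}
For every discrete $G$,
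\begin{equation}\label{eq:chain}
\E\,\cE_\mu(\pi_G)\le\cE_\mu(\pi)-\{\mu\cD(T_G)-I(T;G)\}.
\end{equation}
The supremum in \eqref{eq:excess} is attained by a finitely valued $G$, which we call $\mu$-optimal. For this $G$, every posterior $\pi_G$ is $\mu$-flat, and $I(T;G)\le\mu\cD(T_G)$.
\end{lemma}
\begin{proof}
Let $\Phi(z)=\sum_xz_x\log z_x$, so that $\cD(U)=\E\Phi(U)-\Phi(\E U)$. For a law $\rho$ on the support of $\pi$, let $h(\rho)$ be its Shannon entropy plus $\mu$ times the value of $\Phi$ at its mean. The expression in braces equals $\E h(\pi_G)-h(\pi)$. Hence $\cE_\mu=\widehat h-h$, where $\widehat h$ is the concave envelope of the continuous function $h$ on a finite-dimensional simplex. Carath\'eodory's theorem gives attainment, and $\E\widehat h(\pi_G)\le\widehat h(\pi)$ gives \eqref{eq:chain}. For an optimal $G$, the right side of \eqref{eq:chain} is zero and the expression in braces is nonnegative.
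\end{proof}

\subsection{A weak form of flatness}

For a bounded discrete random vector $Z$, let $\|Z\|_{\nu,\mu}$ be the least $v\in[0,\infty]$ such that
\begin{equation}\label{eq:norm}
\E g^\top Z\le v\,\{\E\nu^\top g^2+I(g;Z)/\mu\}
\end{equation}
for every discrete random vector $g\in[-1,1]^N$ jointly distributed with $Z$ and having $I(g;Z)<\infty$. Only the joint law of $(g,Z)$ matters. When verifying \eqref{eq:norm} we may therefore assume that $g$ is generated from $Z$ with independent randomness. Then $I(g;U)\le I(g;Z)$ for every other variable $U$ under consideration.

\begin{lemma}\label{lem:norm}
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The functional $\|\cdot\|_{\nu,\mu}$ is positively homogeneous and subadditive, and $\|\E[Z\mid G]\|_{\nu,\mu}\le\|Z\|_{\nu,\mu}$.
\item If $\pi$ is $\mu$-flat, then $\|T-\nu\|_{\nu,\mu}\le1$.
\item If $\|T-\nu\|_{\nu,\mu}\le2$, then $\cD(T_G)\le16L\,I(T;G)/\mu$ for every discrete $G$.
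\end{enumerate}
\end{lemma}
\begin{proof}
(i) Homogeneity is clear. For subadditivity, generate $g$ from the sum and apply \eqref{eq:norm} to each summand. For the last claim, generate $g$ from $\E[Z\mid G]$ and note that $\E g^\top\E[Z\mid G]=\E g^\top Z$.

(ii) Apply \eqref{eq:fenchel} with $b=\E[T\mid g]$. Then use $e^u-1-u\le u^2$ for $|u|\le1$, and $\cD(T_g)\le I(T;g)/\mu$.

(iii) Put $u=T_G/\nu-\one$ and $g=\min\{u/4,\one\}$. In each coordinate, $gu-2g^2$ equals $u^2/8$ if $u\le4$ and is at least $u/2$ otherwise. Moreover $(1+u)\log(1+u)-u$ is at most $u^2$, and is at most $Lu$ when $u>0$. Therefore
\[
\cD(T_G)\le8L\,\{\E g^\top(T-\nu)-2\E\nu^\top g^2\}\le16L\,I(T;G)/\mu.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flatten}}
\begin{proof}
Put $\ell=n/(10L)$ and $\zeta=1/(20L)$. By splitting the sample and adding independent Poisson noise, we obtain $5L$ conditionally independent copies of $X=\Pi(\ell T)$. We claim that for any current law $\pi$ of $T$ and any $\mu\le4\lambda$, one copy yields a finitely valued statistic $H$ with
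\begin{equation}\label{eq:halving}
\E\,\cE_{(1-2\zeta)\mu}(\pi_H)\le\tfrac12\cE_\mu(\pi).
\end{equation}

Let $G$ be $(1-2\zeta)\mu$-optimal and conditionally independent of $X$ given $T$. Generate $H$ from $X$ alone, using the conditional law of $G$ given $X$. Then $(X,H)$ has the law of $(X,G)$, and
\begin{equation}\label{eq:replica}
I(H;X\mid T)=I(H;X)-I(H;T)\le I(G;T)-I(H;T).
\end{equation}
For each value $h$ of $G$, set $g_h=\log(\E[T\mid G=h]/\nu)$. Since $\E g_H^\top X/\ell=\E g_G^\top T_G$, inequality \eqref{eq:fenchel} and its equality case give
\[
\cD(T_G)-\cD(T_H)\le\E g_H^\top(X/\ell-T).
\]
Let $\theta=\mu/(1+\zeta)$. By \eqref{eq:parameters}, $12L^2\theta/\ell\le\zeta$, and in particular $\theta\|g_h\|_\infty\le\ell$. The Poisson moment generating function shows that, for fixed $h$,
\[
\E\bigl[\exp\{\theta g_h^\top(X/\ell-T)-(\theta^2/\ell)\,T^\top g_h^2\}\bigm|T\bigr]\le1 .
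\]
The Donsker--Varadhan inequality, applied conditionally on $T$, therefore yields
\begin{equation}\label{eq:dv}
\theta\{\cD(T_G)-\cD(T_H)\}\le I(H;X\mid T)+(\theta^2/\ell)\,\E T_H^\top g_H^2 .
\end{equation}

In one coordinate, \eqref{eq:fenchel} with $g=1$ gives $b\le2\nu+D(b\|\nu)$. Also
\[
D(\nu e^g\|\nu)=\nu\int_0^gte^t\,dt\ge\nu\min\{g^2,1\}/6 .
\]
As $H$ has the law of $G$ and $\|g_h\|_\infty\le L$, we obtain $\E T_H^\top g_H^2\le12L^2\{\cD(T_G)+\cD(T_H)\}$. Insert this and \eqref{eq:replica} in \eqref{eq:dv}:
\[
\mu\cD(T_H)-I(T;H)\ge(1-\zeta)\theta\,\cD(T_G)-I(T;G)\ge\cE_{(1-2\zeta)\mu}(\pi).
\]
If the last quantity exceeds $\cE_\mu(\pi)/2$, then \eqref{eq:chain} and monotonicity in $\mu$ give \eqref{eq:halving}. Otherwise a constant statistic satisfies \eqref{eq:halving}. This proves the claim.

Apply the claim $5L$ times, starting from $\mu=4\lambda$. Each application uses a fresh copy of $X$ and the posterior given the previous statistics. The final level is $4\lambda(1-2\zeta)^{5L}\ge2\lambda$, and initially $\cE_{4\lambda}(\pi)\le4\lambda\cD(T)\le8\lambda L$. The list of all $5L$ statistics has the required property.
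\end{proof}

\section{Proof of the Comparison Theorem}\label{app:comparison}

\subsection{Normalization and a crude bound}

Translating $\Omega$ changes neither regret, nor bias, nor Jensen gaps. In this section and the next we may thus assume that $f_*(e_x)=0$ for every $x$. Then $b_1(Q)=-f_*(Q)$, and
\begin{equation}\label{eq:normalize}
w\le0\quad(w\in\Omega),\qquad-\BB_1|z|\le f_*(z)\le0\quad(z\ge0).
\end{equation}
If $\BB_n=0$, then $\BB_1=0$ by \eqref{eq:scale}, so $0\in\Omega$ is always optimal and there is nothing to prove. Assume $\BB_n>0$.

For admissible $T$, put $W=w_*(T+\eps\one)$. By \eqref{eq:normalize}, $\eps\|W\|_1\le3N\BB_1\le42Nn\BB_n$. Also $\|T-\nu\|_2^2\le4D(T\|\nu)$ and $Nn/\eps\le4^L$. Hence
\begin{equation}\label{eq:crude}
J(T)\le\E W^\top(T-\nu)\le84\cdot4^L\sqrt{\cD(T)}\;\BB_n .
\end{equation}

\subsection{One round}

\begin{lemma}\label{lem:round}
Let $T$ be admissible with mean $\nu$ and $\|T-\nu\|_{\nu,\lambda}\le2$. There is an admissible $T'$ with the same mean such that
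\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $J(T)\le J(T')+CL^{15}\BB_n$;
\item $\cD(T')\le\cD(T)/2$;
\item $\|T'-\nu\|_{\nu,\lambda}\le\|T-\nu\|_{\nu,\lambda}+1/(5L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa$ be the least power of two that is at least $2^{21}L^5$, and put
\[
\eta=\frac L\kappa,\qquad m=\frac{\lambda}{256L\kappa},\qquad\lambda'=\frac{\lambda}{32L}.
\]
Let $M\ge\kappa$ be a large power of two. We divide the steps $1,\dots,M$ into $\kappa$ consecutive \emph{phases} of equal length.

\medskip\noindent\emph{Step 1: construction.}
For $i=0,\dots,M-1$ in turn, reveal the following variables, each drawn with fresh randomness given $T$ and the history:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item if $i\ge1$, a vector $Y_i=\Pi(mT/M)$;
\item if $i$ is a multiple of $M/\kappa$, a vector $X_i=\Pi(mT)$;
\item a $\lambda'$-optimal variable for the current posterior law of $T$.
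\end{enumerate}
Let $\cF_i$ be the resulting history. Finally draw $Y_M$ in the same way, and let $\cF_M$ contain everything, including $T$. Write $\bar T_i=\E[T\mid\cF_i]$, so that $\bar T_M=T$. By Lemma~\ref{lem:envelope}, the law of $T$ given $\cF_i$ is $\lambda'$-flat.

Start from $s_0=\eps\one$ and $a_0=\one$. For a step $i$ in the phase $\{i_0+1,\dots,i_0+M/\kappa\}$, define
\[
\omega_i=\min\Bigl\{\one,\frac{\kappa s_{i_0}}{\bar T_{i-1}}\Bigr\},\qquad
s_i=s_{i-1}+\frac{\omega_i\bar T_{i-1}}M,\qquad
a_i=a_{i-1}-\frac{\omega_i}M .
\]
All three vectors are $\cF_{i-1}$-measurable, and $0\le a_i\le\one$. The state $S_i=s_i+a_iT$ satisfies
\begin{equation}\label{eq:increment}
S_{i-1}-S_i=\omega_i(T-\bar T_{i-1})/M .
\end{equation}
Thus $\E S_i=\nu+\eps\one$ and $\E|S_i|\le2$. We have $S_0=T+\eps\one$ and $S_M=T'+\eps\one$, where
\begin{equation}\label{eq:newT}
T'=\frac1M\sum_{i=1}^M\{\omega_i\bar T_{i-1}+(\one-\omega_i)T\}\in[\eps,2]^N,\qquad\E T'=\nu .
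\end{equation}

The total delay is bounded on every path:
\begin{equation}\label{eq:delay}
\frac1M\sum_{i=1}^M(\one-\omega_i)\le\eta\one .
\end{equation}
To see this, fix a coordinate. If $\omega_i<1$ there in a fraction $\phi$ of the steps of a phase, that coordinate of $s$ grows during the phase by a factor of at least $1+\phi\ge2^\phi$. It stays in $[\eps,3]$, so these fractions sum over the phases to at most $L$.

\medskip\noindent\emph{Step 2: each phase loses little value.}
Fix a phase starting after step $i_0$. Write $s,a,S,X$ for $s_{i_0},a_{i_0},S_{i_0},X_{i_0}$, and $S^+$ for the state at the end of the phase. With sums over the steps of the phase, put
\[
\xi_i=\omega_i\Bigl(\frac{Y_i}m-\frac{\bar T_{i-1}}M\Bigr),\qquad
V=s+\frac{aX}m+\sum_i\xi_i .
\]
We bound $\E f_*(V)$ from both sides.

For the lower bound let $W=w_*(S)$. Given $T$, the vectors $W$ and $a$ are determined before $X$ is drawn, and $W$ and $\omega_i$ are determined before $Y_i$ is drawn. In $\E W^\top V$ we may therefore replace $X/m$ by $T$ and $Y_i/m$ by $T/M$. By \eqref{eq:increment},
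\begin{equation}\label{eq:below}
\E f_*(V)\ge\E W^\top V=\E W^\top(2S-S^+)\ge2\E f_*(S)-\E f_*(S^+).
\end{equation}

For the upper bound we condition on the history rather than on $T$. Write $U\preceq U'$ if $\E\Psi(U)\le\E\Psi(U')$ for every convex Lipschitz $\Psi$. Random thinning, and the addition of an independent centered Poisson vector, show that
\begin{equation}\label{eq:order}
\omega\Pi(p)\preceq\Pi(\omega p)\quad(0\le\omega\le\one),\qquad
\Pi(p)-p\preceq\Pi(q)-q\quad(0\le p\le q).
\end{equation}
For Lipschitz $\Psi$, uniformly over bounded $y\ge0$,
\[
\E\Psi(\Pi(y/M))=\Psi(0)+\frac1M\sum_xy_x\{\Psi(e_x)-\Psi(0)\}+O(M^{-2}).
\]
The main term is affine in $y$. Conditionally on $\cF_{i-1}$, we may thus replace the Poisson mixture $Y_i$ by $\Pi(p)$ with $p=m\bar T_{i-1}/M$, at a cost of $O(M^{-2})$. By construction, $\omega_ip\le q$, where $q=m\kappa s/M$. So for convex Lipschitz $\Psi$, \eqref{eq:order} gives
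\begin{equation}\label{eq:swap}
\E[\Psi(\xi_i)\mid\cF_{i-1}]\le\E\bigl[\Psi\bigl((\Pi(q)-q)/m\bigr)\bigm|\cF_{i-1}\bigr]+O(M^{-2}).
\end{equation}
The implied constant depends only on $N$, $m$ and the Lipschitz constant of $\Psi$.

Both $q$ and $s+aX/m$ are $\cF_{i_0}$-measurable. Use \eqref{eq:swap} to replace the $\xi_i$ in $\E f_*(V)$, from the last to the first, by conditionally independent copies of $(\Pi(q)-q)/m$. At each replacement the test function is an average of translates of $f_*$, so it is convex with the Lipschitz constant of $f_*$. The $M/\kappa$ new terms sum to $\Pi(ms)/m-s$. Hence
\begin{align*}
\E f_*(V)&\le\E f_*\bigl((aX+\Pi(ms))/m\bigr)+O(M^{-1})\\
&\le\E f_*\bigl(\Pi(mS)/m\bigr)+O(M^{-1})\\
&\le\E f_*(S)+(14n/m+2)\BB_n+O(M^{-1}).
\end{align*}
The second line applies \eqref{eq:order} to $aX$ given $(T,s,a)$. The third is \eqref{eq:poisson}.

Combining this with \eqref{eq:below} gives $\E f_*(S)\le\E f_*(S^+)+17(n/m)\BB_n$ when $M$ is large enough. Summing over the phases,
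\[
J(T)\le J(T')+17\kappa(n/m)\BB_n\le J(T')+CL^{15}\BB_n .
\]

\medskip\noindent\emph{Step 3: the dispersion halves.}
Let $\cD_*=\cD(\bar T_{M-1})$. We bound $I(T;\cF_{M-1})$ by the chain rule. An observation $\Pi(tT)$ contributes at most $t\cD(T)$, as one sees by comparing its conditional law with that of $\Pi(t\nu)$. The total intensity is at most $(\kappa+1)m\le\lambda/(128L)$.

By Lemma~\ref{lem:envelope}, a variable of type (c) contributes at most $\lambda'$ times the increase that it causes in the expectation of $\Phi$ at the posterior mean. No revelation decreases this expectation, and its total increase is $\cD_*$. Lemma~\ref{lem:norm}(iii) therefore gives
\[
\cD_*\le\frac{16L}\lambda\Bigl\{\frac{\lambda}{128L}\cD(T)+\lambda'\cD_*\Bigr\}
=\frac{\cD(T)}8+\frac{\cD_*}2 .
\]
Thus $\cD_*\le\cD(T)/4$. Applying convexity of $D(\cdot\|\nu)$ in each coordinate of \eqref{eq:newT}, and then \eqref{eq:delay}, we find
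\[
\cD(T')\le\frac1M\sum_i\cD(\bar T_{i-1})+\eta\cD(T)\le\cD_*+\eta\cD(T)\le\cD(T)/2 .
\]

\medskip\noindent\emph{Step 4: a bound for martingale transforms.}
Consider deterministic times $0\le r_1<t_1\le r_2<\dots<t_B\le M$ and
\[
Z=\sum_{b=1}^B\alpha_b(\bar T_{t_b}-\bar T_{r_b}),
\]
where $\alpha_b$ is $\cF_{r_b}$-measurable and $\|\alpha_b\|_\infty\le\alpha$. We claim that
\begin{equation}\label{eq:transform}
\|Z\|_{\nu,\lambda}\le35L\,\alpha\sqrt B .
\end{equation}
Generate $g\in[-1,1]^N$ from $Z$, and put $A=\E\nu^\top g^2+I(g;Z)/\lambda$ and $\theta=\alpha\sqrt B$.

Given $\cF_{r_b}$, the law of $T$ is $\lambda'$-flat with mean $\bar T_{r_b}$. By Lemma~\ref{lem:norm}(i) and (ii), the increment $\bar T_{t_b}-\bar T_{r_b}$ conditionally satisfies \eqref{eq:norm} with $v=1$ and parameters $(\bar T_{r_b},\lambda')$. The test vector $\alpha_bg/\theta$ lies in $[-1,1]^N$ and gives
\[
\E g^\top\{\alpha_b(\bar T_{t_b}-\bar T_{r_b})\}
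\le\frac{\alpha^2}\theta\,\E\bar T_{r_b}^\top g^2
+\frac\theta{\lambda'}\,I(g;\cF_{t_b}\mid\cF_{r_b}).
\]
By the chain rule, the information terms sum to at most $I(g;\cF_M)=I(g;Z)\le\lambda A$. Also $\|\bar T_{r_b}-\nu\|_{\nu,\lambda}\le2$, so the test vector $g^2$ shows that $\E\bar T_{r_b}^\top g^2\le3A$. Summing over $b$ gives $\E g^\top Z\le(3+32L)\alpha\sqrt B\,A$, which proves \eqref{eq:transform}.

\medskip\noindent\emph{Step 5: weak flatness is nearly preserved.}
With $\delta_i=(\one-\omega_i)/M$, formula \eqref{eq:newT} reads
\[
T'=\frac1M\sum_i\bar T_{i-1}+E,\qquad
E=\sum_i\delta_i(T-\bar T_{i-1})=\sum_{1\le i\le l\le M}\delta_i(\bar T_l-\bar T_{l-1}).
\]
Lemma~\ref{lem:norm}(i) gives $\|T'-\nu\|_{\nu,\lambda}\le\|T-\nu\|_{\nu,\lambda}+\|E\|_{\nu,\lambda}$.

The terms of $E$ with $i=l$ form a sum as in Step~4, with $B=M$ and $\alpha=1/M$. For $i<l$ there is a unique dyadic block of $\{1,\dots,M\}$ that has $i$ in its left half and $l$ in its right half. The terms belonging to one block add up to $\alpha_b(\bar T_{t_b}-\bar T_{r_b})$. Here $r_b$ and $t_b$ are the last indices of the two halves, and $\alpha_b$ is the sum of the $\delta_i$ over the left half.

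For $1\le j\le\log_2M$, the blocks whose halves have length $M2^{-j}$ thus form a sum as in Step~4. It has $B=2^{j-1}$ and, by \eqref{eq:delay}, $\alpha=\min\{\eta,2^{-j}\}$. Therefore
\[
\|E\|_{\nu,\lambda}\le35L\Bigl(M^{-1/2}+\sum_{j\ge1}2^{(j-1)/2}\min\{\eta,2^{-j}\}\Bigr)
\le210L\sqrt\eta\le\frac1{5L}.
\]

Finally, $T'$ may take countably many values. Replace it by its conditional expectation given its cell in a sufficiently fine finite partition of $[\eps,2]^N$. This preserves the mean and the range, increases neither $\cD(T')$ nor $\|T'-\nu\|_{\nu,\lambda}$, and changes $J(T')$ by at most $\BB_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}
\begin{proof}
By Lemma~\ref{lem:norm}(ii), $\|T-\nu\|_{\nu,\lambda}\le1$. Part (iii) of Lemma~\ref{lem:round} therefore allows us to apply that lemma $5L$ times. The resulting vector $T^*$ satisfies
\[
J(T)\le J(T^*)+CL^{16}\BB_n,\qquad\cD(T^*)\le2L\,2^{-5L}\le16^{-L}.
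\]
By \eqref{eq:crude}, $J(T^*)\le84\BB_n$.
\end{proof}

\section{The Upper Bound and Its Consequences}\label{app:upper}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
\begin{proof}
We first show that the shift away from the boundary is harmless:
\begin{equation}\label{eq:shift}
f_*(Q)\le f_*(Q+2\eps\one)+44\BB_n,\qquad Q\in\Delta_N .
\end{equation}
Let $Z=\Pi(2n\eps\one)$, so that $\E|Z|\le1/n$. Jensen's inequality and \eqref{eq:poisson} give
\[
\E f_*(nQ+Z)\le\E f_*\bigl(\Pi(nQ+2n\eps\one)\bigr)\le nf_*(Q+2\eps\one)+16n\BB_n .
\]
On the other hand, $f_*(nQ+Z)\ge nf_*(Q)-(n+1)\BB_1|Z|$. This is trivial when $Z=0$ and follows from \eqref{eq:normalize} otherwise. Taking expectations and using $\BB_1\le14n\BB_n$ proves \eqref{eq:shift}.

The policies form the compact convex set $\Omega^{N^n}$, and the risk at each $Q$ is affine and continuous on it. By the minimax theorem, $\RR_n$ is the supremum of the Bayes regret over finitely supported priors. Fix such a prior, and let $\rho(k)$ be its Bayes regret from $k$ observations. The function $\rho$ is nonnegative and nonincreasing. If $K$ is Poisson with mean $n/2$, Markov's inequality therefore gives $\rho(n)\le2\E\rho(K)$.

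Let $T=Q+\eps\one$ and take $H$ from Proposition~\ref{prop:flatten}. The policy $\widehat w=w_*(T_H+\eps\one)$ uses $K$ observations. Since $\widehat w\le0$, \eqref{eq:shift} gives
\[
\E\rho(K)\le\E R_Q(\widehat w)\le44\BB_n+\E\{f_*(T+\eps\one)-\widehat w^\top(T+\eps\one)\}
=44\BB_n+\E J(\pi_H).
\]

Condition on $H$ and let $G$ be $\lambda$-optimal for $\pi_H$. Under this conditioning,
\[
J(\pi_H)=J(T_{H,G})+\E[J(\pi_{H,G})\mid H].
\]
Each $\pi_{H,G}$ is admissible and $\lambda$-flat, so Theorem~\ref{thm:comparison} bounds the last term by $CL^{16}\BB_n$. Still conditionally on $H$, Lemma~\ref{lem:envelope} gives
\[
\lambda\cD(T_{H,G})\le2\lambda\cD(T_{H,G})-I(T;G)\le\cE_{2\lambda}(\pi_H).
\]
By \eqref{eq:crude}, Jensen's inequality and Proposition~\ref{prop:flatten}, the term $J(T_{H,G})$ has expectation at most
\[
84\cdot4^L\sqrt{8L\,2^{-5L}}\;\BB_n\le168\BB_n .
\]
Thus $\rho(n)\le CL^{16}\BB_n$. Since $L\le C\log(Nn)$, the proof is complete.
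\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:smooth} and~\ref{cor:curve}}
\begin{proof}
Under the assumptions of Corollary~\ref{cor:smooth}, the Hessian is uniformly continuous on $\Delta_N$. Also $\widehat Q_k$ has covariance $\Sigma_Q/k$, and $\E\|\widehat Q_k-Q\|_2^4=O(k^{-2})$ uniformly in $Q$. Taylor's formula gives
\[
kb_k(Q)\longrightarrow\tfrac12\operatorname{tr}(\Sigma_Q\nabla^2f_*(Q))
\]
uniformly in $Q$, so $k\BB_k\to\tau$. By \eqref{eq:scale}, $n\BB_n\le14k\BB_k$ for every $k\ge n$. Hence $\BB_n\le14\tau/n$, and Theorem~\ref{thm:main} applies.

For Corollary~\ref{cor:curve}, use in turn the upper bound of Theorem~\ref{thm:main} at $m$, inequality \eqref{eq:scale}, and the lower bound at $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

We use the following result of \citet{JS03}, in the form given by \citet[Section~5]{BCDMY22}. For every $d\ge2$ there are a finite group $\Gamma$ and subgroups $\Gamma_1,\dots,\Gamma_d$ such that:
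\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item for each $i$ there is an element $\sigma_i\in\bigl(\bigcap_{j\ne i}\Gamma_j\bigr)\setminus\Gamma_i$;
\item the graph whose vertices are the left cosets $\gamma\Gamma_i$, two being adjacent when they intersect, has no induced four-cycle.
\end{enumerate}

\begin{proof}
Take the vertices of this graph as scenarios, and let $\Omega$ be the convex hull of the indicator vectors of its cliques.

\medskip\noindent\emph{The regret is large.}
Let $\gamma$ be uniform on $\Gamma$, and let $Q_\gamma$ be uniform on the clique $\{\gamma\Gamma_1,\dots,\gamma\Gamma_d\}$. Then $f_*(Q_\gamma)=1$. A fixed index $i$ is absent from the sample with probability at least $1-n/d$.

On that event, replacing $\gamma$ by $\gamma\sigma_i$ preserves the prior and the data, and it replaces $\gamma\Gamma_i$ by a disjoint coset. The coordinates of any $w\in\Omega$ at two disjoint cosets sum to at most one. The conditional expected payoff of any policy at $\gamma\Gamma_i$ is therefore at most $1/2$. Averaging over $i$ gives $\RR_n\ge(1-n/d)/2$, which is at least $1/4$ when $n\le d/2$.

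\medskip\noindent\emph{The bias is small.}
A graph on $k$ vertices with no induced four-cycle has at most $k^2$ maximal cliques \citep{Farber89}. We recall the argument. Fix a vertex $v$. The maximal cliques $K$ for which $K\setminus\{v\}$ is maximal after $v$ is deleted inject into the maximal cliques of the smaller graph.

Any other maximal clique $K$ contains $v$, and $K\setminus\{v\}$ lies in the common neighborhood of $v$ and some nonneighbor $v'$. That neighborhood is a clique, since there is no induced four-cycle. By maximality it equals $K\setminus\{v\}$, so $v'$ determines $K$. There are thus at most $k-1$ such cliques, and the bound follows by induction.

Now let $\widehat Q_n$ and $\widehat Q'_n$ come from independent samples $(x_i)$ and $(x'_i)$ from any $Q$. Let $\mathcal K$ be the family of maximal cliques of the subgraph induced by both samples, so that $|\mathcal K|\le4n^2$. Some member of $\mathcal K$ attains $f_*(\widehat Q_n)$. Hence
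\[
b_n(Q)-b_{2n}(Q)\le\frac12\,\E\max_{K\in\mathcal K}(\widehat Q_n-\widehat Q'_n)(K)
\le\frac12\sqrt{\frac{2\log(4n^2)}n}=\sqrt{\frac{\log(2n)}n}.
\]
For the second inequality, swap $x_i$ and $x'_i$ independently at random. This leaves $\mathcal K$ unchanged, and the maximal inequality for finitely many Rademacher sums applies.

Finally $b_k(Q)\to0$ as $k\to\infty$, because $N$ is finite. Summing the last bound over the sample sizes $2^jn$, $j\ge0$, gives $\BB_n\le C\sqrt{\log(2n)/n}$.
\end{proof}

\end{document}
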